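# POLYHEDRAL IMPLICIT AND INVERSE FUNCTION THEOREMS FOR SEMISMOOTH SYSTEMS

Claude

*Autonomous unpublished manuscript*

## PREFACE

For piecewise linear systems, implicit function problems come down to linear algebra. This paper shows that a system which is semismooth at every point can be replaced by a piecewise linear interpolant that inherits two basic properties: solvability in every direction with a linear bound, and the existence of a locally Lipschitz inverse. The loss in the constants is arbitrarily small.

The results hold in all dimensions and for mappings between arbitrary polyhedra. In particular, two simplicial complexes related by a semismooth homeomorphism with a locally Lipschitz inverse have isomorphic subdivisions.

## 1. INTRODUCTION

Demidova and Demyanov [1] studied systems $f_i(x,y)=0$, $i\in 1:n$, with quasidifferentiable left-hand sides [2]. They left aside the general problem of finding $y(x)$ and worked along one direction $g$, under a determinant condition. This led them to the *quasilinear system*
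$$\max_{v\in\underline\partial f_i(z_0)}(v,[g,q])+\min_{w\in\overline\partial f_i(z_0)}(w,[g,q])=0\qquad\forall i\in 1:n .$$
When the sets involved are polytopes, it reduces to finitely many linear systems. When $f$ is piecewise linear, as in their example, there is also no remainder term, and the determinant condition becomes unnecessary.

Our aim is to reduce nonlinear systems to this case, in all directions and at all points at once. Ordinary approximation does not achieve this: it can destroy invertibility however fine it is (see the Example in Section 5).

We begin with the definitions. By $B(x,r)$ we denote an open Euclidean ball. A *polyhedron* $X\subset E_N$ is the union of a simplicial complex $K$ that is locally finite at every point of $X$ (see [3]). Open sets and finite unions of convex polyhedral sets are examples. We write $\Delta^\circ$ for the relative interior of a simplex, $K(x)$ for the simplex of $K$ with $x\in K(x)^\circ$, and $\Gamma_X(x)$ for the cone of feasible directions at $x$. A mapping is *piecewise linear* (PL) if it is affine on the simplices of some triangulation.

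A mapping $F$ on $X$ is *semismooth* if it is locally Lipschitz, has directional derivatives $F'(x;q)$ for all $x\in X$ and $q\in\Gamma_X(x)$, and satisfies at every $x\in X$
$$F(x)-F(p)-F'(p;x-p)=o(|x-p|)\qquad(p\to x,\ p\in X).\tag{1}$$
On open sets this is the usual notion [4,5].

For such a mapping $F'(x;\cdot)$ is Lipschitz, $F(x+q)=F(x)+F'(x;q)+o(|q|)$, and the chain rule holds. If $F$ is a homeomorphism onto a polyhedron $Y$ and $F^{-1}$ is locally Lipschitz, then $F'(x;\cdot)$ is a bi-Lipschitz mapping of $\Gamma_X(x)$ onto $\Gamma_Y(F(x))$, whose inverse is the derivative of $F^{-1}$. Applying these Lipschitz derivatives to (1) shows that compositions, and inverses of this kind, are again semismooth.

The class contains everything obtained from $C^1$ and convex functions by sums, products, finite maxima and minima, and composition. In particular it contains the left-hand side of every quasilinear system. It also contains all locally Lipschitz semialgebraic mappings [6].

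We shall construct PL interpolants $G$ of a semismooth mapping $F$ with the following properties.

* Each linear piece of $G$ is close to an actual derivative of $F$ at a nearby point. No convex hull is taken (Theorem 2).
* If the systems $F'(x;q)=g$ are always solvable with a linear bound, then so are those of $G$, with almost the same bound. There may be more unknowns than equations (Theorem 3).
* If $F$ is a homeomorphism of polyhedra with a locally Lipschitz inverse, then so is $G$, with almost the same upper and lower bounds on its derivatives (Theorem 4).

Criteria for invertibility of nonsmooth mappings are given in [7,8], among others. The work closest to ours concerns the passage to PL homeomorphisms. Whitehead [9] used interpolation for mappings that are nondegenerate and $C^1$ on the simplices of a given triangulation. Daneri and Pratelli [10] approximated planar $\ell$-bi-Lipschitz mappings by $C\ell^4$-bi-Lipschitz PL mappings. Homeomorphic polyhedra need not be PL homeomorphic [11], but Shiota and Yokoi [12] showed that subanalytically homeomorphic ones are.

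Recently Zhang [13] proved that manifolds whose transition mappings are differences of convex functions (DC) have compatible PL structures, and that bi-DC homeomorphisms of PL manifolds become PL after small bi-DC isotopies. His proof uses handles, a Sard-type theorem for DC mappings, and star-shaped sets. Theorem 4 passes from DC to semismooth mappings and from manifolds to all polyhedra, and it preserves the constants. We do not prove his statements on isotopies or DC compatibility. To our knowledge, Theorems 2 and 3 and the bounds in Theorem 4 are new even for DC mappings.

The main tool is Theorem 1, a version of Cousin's lemma for triangulations. Its proof combines Besicovitch's selection of balls, power diagrams [14], and the idea of removing flat simplices by adjusting weights, which is due to Cheng, Dey, Edelsbrunner, Facello and Teng [15]. Here the centres cannot be perturbed, and neighbouring radii need not be comparable.

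## 2. A TRIANGULATION THEOREM

Let $U\subset E_N$ be open and let $\delta:U\to(0,\infty)$ be an arbitrary function, called a *gauge*. Decreasing it, we assume that
$$\delta(x)\le\min\{1,\tfrac14\operatorname{dist}(x,E_N\setminus U)\}.$$

We choose balls $B_v=B(v,r_v)$ in stages $k=1,2,\dots$. At stage $k$ put $\rho=2^{-k}$. Repeatedly select a point $v$ with $\delta(v)\ge2\rho$ that lies in no earlier ball, and give it a radius with $\rho^2\le r_v^2<2\rho^2$, by a rule specified below. The candidates in $B(0,1),B(0,2),\dots$ are treated in turn. Each of these sets is exhausted after finitely many selections, since the centres are $\rho$-separated.

The balls cover $U$, and $r_v<\delta(v)$. If $u$ is selected before $v$, then
$$|u-v|\ge r_u,\qquad r_v<\sqrt2\,r_u.\tag{2}$$

The doubled balls $B(v,2r_v)$ form a locally finite family in $U$. Indeed, a closed ball $\bar B(x,s)\subset U$ is covered after finitely many stages, and later centres lie outside it. Hence the doubled balls of all sufficiently late stages miss $B(x,s/2)$. Each remaining stage contributes only finitely many.

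Suppose that $v$ has just been selected. Call an earlier centre $u$ *near* if $d_u:=|u-v|\le r_u+2\rho$. The number of near centres is at most a constant $\nu=\nu(N)$. To see this, note that those with $r_u\le20\rho$ are $\rho$-separated and lie in $\bar B(v,22\rho)$. If $u,u'$ are near, have radii greater than $20\rho$, and $u$ precedes $u'$, then (2) gives
$$|u-u'|\ge d_u-2\rho,\qquad 20\rho<d_{u'}\le1.52\,d_u .$$
The cosine of the angle between $u-v$ and $u'-v$ is therefore at most
$$\frac{d_{u'}}{2d_u}+\frac{2\rho}{d_{u'}}\le0.86 ,$$
which bounds the number of these centres as well.

Now regard $E_N$ as a hyperplane in $E_{N+1}$, and let $S_u$ be the sphere in $E_{N+1}$ with centre $u$ and radius $r_u$. For each nonempty set $J$ of near centres with $S_J:=\bigcap_{u\in J}S_u\ne\emptyset$, let $d_J^+$ and $d_J^-$ be the maximum and minimum of $|z-v|^2$ over $z\in S_J$. There are at most $2^{\nu+1}$ such numbers. With $\theta=2^{-\nu-3}$, we can thus choose $r_v^2\in[\rho^2,2\rho^2)$ so that
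$$|r_v^2-d_J^\pm|\ge\theta\rho^2\qquad\forall J.\tag{3}$$
This is the rule for the radius.

**Lemma 1.** Let $J$ be a nonempty set of centres preceding $v$, and let $z\in S_J\cap S_v$. Then the distance $t$ from $z-v$ to the linear span of $\{z-u\mid u\in J\}$ is at least $\theta r_v/6$.

*Proof.* All centres in $J$ are near. Let $o$ be the projection of $z$ onto the affine hull of $J$, and let $V\subset E_{N+1}$ be the orthogonal complement of the directions of this hull. Put $w=z-o$ and $R=|w|$. Then $S_J$ is the sphere of radius $R$ about $o$ in $o+V$. If $b$ is the projection of $o-v$ onto $V$, then
$$r_v^2=R^2+|o-v|^2+2(b,w),\qquad d_J^\pm=R^2+|o-v|^2\pm2R|b| .$$
By (3), $R>0$. The span in question is $V^\perp$ plus the line through $w$, so
$$t^2=|b|^2-\frac{(b,w)^2}{R^2}=\frac{(d_J^+-r_v^2)(r_v^2-d_J^-)}{4R^2}.$$
The second factor in the numerator is at least $\theta\rho^2$. The first is at least $\theta R^2/4$: this follows from (3) if $R\le2\rho$, and from $d_J^+\ge R^2$ and $r_v^2<2\rho^2$ otherwise. Thus $t\ge\theta\rho/4\ge\theta r_v/6$. Q.E.D.

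Introduce the functions
$$h_v(p)=r_v^2-|p-v|^2,\qquad h(p)=\max\{0,\sup_vh_v(p)\},\qquad\psi(p)=\tfrac12\bigl(|p|^2+h(p)\bigr).$$
For $p\in U$ we have $h(p)>0$. Put
$$I(p)=\{v\mid h_v(p)=h(p)\},\qquad\tau(p)=\operatorname{co}I(p).$$
Let $T$ consist of all faces of the sets $\tau(p)$, $p\in U$. For $\sigma\in T$ define
$$O_\sigma=\bigcap_{v\text{ a vertex of }\sigma}B_v,\qquad C_\sigma=\{p\in U\mid I(p)\text{ contains the vertices of }\sigma\}.$$

**Theorem 1.** For every gauge, $T$ is a locally finite triangulation of $U$. There is a constant $c>0$, depending only on $N$, such that every $\sigma\in T$ has the following properties.

(i) The set $\sigma\cup O_\sigma$ lies in $B(v,2r_v)$, where $v$ is a vertex of $\sigma$ with the largest radius.

(ii) Each vertex $v$ of $\sigma$ is at distance at least $cr_v$ from the affine hull of the other vertices.

(iii) $C_\sigma$ is a nonempty compact subset of $O_\sigma$. If $p\in C_\sigma$, then $p+q\in C_\sigma$ for all sufficiently small $q$ such that $(q,\cdot)$ attains its maximum over $\tau(p)$ at every point of $\sigma$.

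*Proof.* The point $z=[p,\sqrt{h(p)}]$ lies on $S_v$ for all $v\in I(p)$. Take the unit vectors $(z-v)/r_v$, $v\in I(p)$, in order of selection. By Lemma 1 they are linearly independent, so there are at most $N+1$ of them, and they span a parallelepiped of volume at least $c:=(\theta/6)^N$. Hence each is at distance at least $c$ from the span of all the others.

If $x$ is in the affine hull of $I(p)\setminus\{v\}$, then $z-x$ is in that span. So $|x-v|=|(z-v)-(z-x)|\ge cr_v$. Thus $\tau(p)$ is a simplex with vertex set $I(p)$, and (ii) holds.

Clearly $\emptyset\ne C_\sigma\subset O_\sigma$, and this gives (i). The set $C_\sigma$ is closed in $U$ and lies in a compact ball in $U$, so it is compact. By (i) and local finiteness of the doubled balls, $T$ is locally finite and its simplices lie in $U$.

The function $\psi_v(p)=\frac12(|p|^2+h_v(p))$ is affine, with gradient $v$. Since $I(p+q)\subset I(p)$ for small $q$, the rest of (iii) follows.

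Next, $\psi$ is the supremum of $\frac12|p|^2$ and the $\psi_v$. It is therefore convex, and
$$\partial\psi(p)=\tau(p)\qquad\forall p\in U.\tag{4}$$
If $p\notin U$ and $p'\in B_v$, then $|p'-p|\ge3r_v$. Hence $0\le h(p')\le|p'-p|^2$ for all $p'$, and $\partial\psi(p)=\{p\}$. Given $x\in U$, the function $\psi-(x,\cdot)$ attains its minimum at some $p$. Then $x\in\partial\psi(p)$, so $p\in U$ and $x\in\tau(p)$. Thus $T$ covers $U$.

Finally, let $x\in\tau(p)\cap\tau(p')$. Write $x$ as a convex combination $\sum_{v\in J}\lambda_vv$ with $J\subset I(p)$ and $\lambda_v>0$. The function $\psi-\sum\lambda_v\psi_v$ is nonnegative and vanishes at $p$. By (4) it has a minimum at $p'$, so it vanishes there too. Hence $J\subset I(p')$, and $\tau(p)\cap\tau(p')$ is the common face spanned by $I(p)\cap I(p')$. Q.E.D.

## 3. AN INTERPOLATION THEOREM

Let $X\subset E_N$ and $Y\subset E_{N'}$ be polyhedra with triangulations $K$ and $L$. After subdividing, we assume that the simplices of $L$ have diameter at most 1. Let $F:X\to Y$ be semismooth, and let $\eta$ be a positive continuous function on $X$.

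Since $X$ is locally compact, it is closed in some open set $U$. Choose a gauge on $U$ so small that the ball $B=B(v,2\delta(v))$ satisfies (a) for all $v\in U$, and (b)–(d) for all $v\in X$:

(a) $B$ meets only those simplices of $K$ that contain $v$.

(b) $F(B\cap X)$ meets only those simplices of $L$ that contain $F(v)$.

(c) The values of $\eta$ on $B\cap X$ differ by a factor of at most 2, and the diameters of $B$ and $F(B\cap X)$ are at most $\eta(v)/2$.

(d) For all $p\in B\cap X$,
$$|F(v)-F(p)-F'(p;v-p)|\le\frac{c\,\eta(v)}{2(N+1)}\,|v-p| .$$

Condition (d) can be met because of (1). No uniformity in $v$ is needed. Apply Theorem 1, and let $T_X$ consist of the simplices of $T$ contained in $X$. By (a),
$$\tau(p)\subset K(p)\qquad\forall p\in X.\tag{5}$$

**Lemma 2.** For every $x\in X$ there is a point $p\in X$ with $K(p)=K(x)$ and $x\in\tau(p)$. Consequently $T_X$ is a subdivision of $K$, and $C_\sigma\cap X\ne\emptyset$ for all $\sigma\in T_X$.

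*Proof.* Let $p$ minimize $\psi-(x,\cdot)$ over $\Delta=K(x)$. By (4) there is an $x'\in\tau(p)$ with $(x'-x,q)\ge0$ for all $q\in\Gamma_\Delta(p)$. By (5), $x'\in K(p)\subset\Delta$. Since $p\in K(p)^\circ$, both $p-x'$ and $x-p$ belong to $\Gamma_\Delta(p)$. Taking their sum for $q$ gives $x=x'$. Thus $x\in\tau(p)\subset K(p)\subset K(x)$, and the assertions follow. Q.E.D.

Let $G$ be the mapping on $X$ that is affine on each simplex of $T_X$ and equals $F$ at the vertices. We shall call it an *$\eta$-interpolant* of $F$. For $\sigma\in T_X$, let $V_\sigma$ be the linear subspace parallel to $\sigma$, let $A_\sigma:V_\sigma\to E_{N'}$ be the linear part of $G|_\sigma$, and put $\eta_\sigma=\min_\sigma\eta$.

**Theorem 2.** Let $G$ be an $\eta$-interpolant of a semismooth mapping $F:X\to Y$, and let $\sigma\in T_X$.

(i) For all $x\in\sigma$ and $p\in O_\sigma\cap X$,
$$|x-p|\le\eta_\sigma,\qquad|G(x)-F(x)|\le\eta_\sigma,\qquad\sigma\subset K(p),\qquad G(\sigma)\subset L(F(p)).$$
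In particular, $G$ maps $X$ into $Y$.

(ii) For all $p\in O_\sigma\cap X$ and $q\in V_\sigma$,
$$|F'(p;q)-A_\sigma q|\le\eta_\sigma|q|.\tag{6}$$

(iii) Let $\chi:Y\to E_1$ be affine on each simplex of $L$, and let $\xi\in E_N$. Put $\varphi=\chi\circ F+(\xi,\cdot)$ and $\gamma=\chi\circ G+(\xi,\cdot)$. If $\gamma$ has a local minimum on $X$ at a point of $\sigma^\circ$, then there is a point $p\in O_\sigma\cap X$ with
$$\varphi'(p;q)\ge-2\mu\eta_\sigma|q|\qquad\forall q\in\Gamma_X(p).\tag{7}$$
Here $\mu$ is the largest Lipschitz constant of $\chi$ on a simplex of $L$ containing $F(p)$.

*Proof.* By (c) and Theorem 1(i), $\eta(v)\le2\eta_\sigma$ for every vertex $v$ of $\sigma$. The two inequalities in (i) now follow from (c). The two inclusions follow from (a) and (b).

To prove (ii), let $\Delta\in K$ meet $O_\sigma$, so that $\sigma\subset\Delta$. Write $q=\sum\lambda_vv$, where $v$ runs over the vertices of $\sigma$ and $\sum\lambda_v=0$. By Theorem 1(ii), $|\lambda_v|r_v\le|q|/c$. If $F|_\Delta$ is differentiable at $p\in O_\sigma\cap\Delta^\circ$, then
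$$A_\sigma q-F'(p;q)=\sum_v\lambda_v\,[F(v)-F(p)-F'(p;v-p)].$$
There are at most $N+1$ terms and $|v-p|<r_v$, so (d) gives (6) at this point.

By the theorems of Rademacher and Fubini, we may integrate along almost all segments parallel to $q$ in the convex set $O_\sigma\cap\Delta^\circ$. By continuity,
$$|F(p+\alpha q)-F(p)-\alpha A_\sigma q|\le\alpha\eta_\sigma|q|$$
on every such segment, where $\alpha>0$. Letting $\alpha\to+0$ gives (6) at every point.

To prove (iii), let $p$ minimize $\varphi$ over the nonempty compact set $C_\sigma\cap X$. Put $\tau=\tau(p)$, so that $\sigma\subset\tau\subset K(p)$, and put $e=\mu\eta_\sigma$. By (i), $\gamma$ is affine on $\tau$. Let $a\in V_\tau$ be its gradient there. We claim that for $p'\in X$ close to $p$
$$|\varphi'(p';q)-(a,q)|\le e|q|\qquad\forall q\in V_\tau.\tag{8}$$
Indeed, $F'(p';q)$ is a feasible direction of some simplex of $L$ containing $F(p')$. That simplex contains $F(p)$ and $G(\tau)$. Apply the linear part of $\chi$ on it to (6), written for $\tau$, and use $\eta_\tau\le\eta_\sigma$.

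The affine function $\gamma|_\tau$ attains its minimum at a point of $\sigma^\circ$, hence on all of $\sigma$. By Theorem 1(iii), $p-\alpha a\in C_\sigma\cap K(p)$ for small $\alpha>0$. Therefore
$$0\le\varphi'(p;-a)\le-|a|^2+e|a|,$$
and so $|a|\le e$.

Now let $q\in\Gamma_X(p)$, say $q\in\Gamma_\Delta(p)$ with $p\in\Delta\in K$. Write $q=q_1+q_2$ with $q_1\perp V_\tau$ and $q_2\in V_\tau$. Since $V_\tau\subset\Gamma_\Delta(p)$, the segment from $p+\alpha q_1$ to $p+\alpha q$ lies in $\Delta$ for small $\alpha>0$. Its first endpoint lies in $C_\sigma$, by Theorem 1(iii). Integrating (8) along this segment, we obtain
$$\varphi(p+\alpha q)\ge\varphi(p+\alpha q_1)-2e\alpha|q_2|\ge\varphi(p)-2e\alpha|q| .$$
Q.E.D.

**Remark 1.** Let $X$ be open. By (6), every Jacobian matrix of $G$ is within $\eta$ of a Jacobian matrix of $F$ at a point within distance $\eta$. If $F$ is real-valued and also quasidifferentiable, (7) shows that every local minimizer of $G$ is within $\eta$ of a point $p$ with
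$$-\overline\partial F(p)\subset\underline\partial F(p)+\bar B(0,2\eta).$$
Thus interpolation creates no local minima away from the approximately stationary points of $F$.

**Remark 2.** Given $x_0\in X$ and $\varepsilon>0$, we can also arrange that
$$G(x_0)=F(x_0),\qquad|G'(x_0;q)-F'(x_0;q)|\le\varepsilon|q|\quad\forall q\in\Gamma_X(x_0).\tag{9}$$
For this, require $\delta(v)\le t|v-x_0|$ for $v\ne x_0$, where $0<t\le\frac14$. Only a ball centred at $x_0$ can then cover $x_0$, so $x_0$ is a vertex.

Let $x$ lie in the face opposite $x_0$ of a simplex of $T_X$. By Theorem 1(i), that face has diameter at most $8t|x-x_0|$. Let $\ell$ be a Lipschitz constant of $F$ near $x_0$. If $\eta(x_0)$ is small, then
$$|G(x)-F(x)|\le8t\ell|x-x_0|,\qquad|F(x)-F(x_0)-F'(x_0;x-x_0)|\le t|x-x_0| .$$
Since $G'(x_0;x-x_0)=G(x)-F(x_0)$, and the rays through these vectors $x-x_0$ fill $\Gamma_X(x_0)$, we get (9) for small $t$.

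## 4. AN IMPLICIT FUNCTION THEOREM

Let $\kappa$ be a positive continuous function on $X$. We call $F:X\to Y$ *$\kappa$-regular* if for every $x\in X$ and $g\in\Gamma_Y(F(x))$ there is a $q\in\Gamma_X(x)$ with
$$F'(x;q)=g,\qquad\kappa(x)|q|\le|g|.$$
Thus the first-order system of [1] is required to be solvable in every direction. No determinant condition is imposed, and the unknowns may be subject to polyhedral constraints.

For open $X$, $Y=E_{N'}$ and constant $\kappa$, this is the derivative criterion for metric regularity [16]. It is equivalent to
$$F(\bar B(x,r))\supset\bar B(F(x),\kappa r)\qquad\text{whenever }\bar B(x,r)\subset X.\tag{10}$$
(For one implication, minimize $|F(\cdot)-b|+k|\cdot-x|$ with $k<\kappa$. For the other, take limits of difference quotients.)

From now on, "for sufficiently small $\eta$" means for all $\eta\le\eta_0$, where $\eta_0$ is a suitable positive continuous function.

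**Theorem 3.** Let $F:X\to Y$ be a semismooth $\kappa$-regular mapping of polyhedra, and let $\kappa_1$ be continuous with $0<\kappa_1<\kappa$. Then for sufficiently small $\eta$ every $\eta$-interpolant $G:X\to Y$ is $\kappa_1$-regular. In particular, $G$ is open.

*Proof.* For $\Lambda\in L$, let $\beta_\Lambda$ be the function that is affine on each simplex of $L$, equals 0 at the vertices of $\Lambda$, and equals 1 at all other vertices. On a given simplex these functions have only finitely many different restrictions. Hence there is a continuous function $\mu$ on $X$ such that $\mu(p)$ bounds the Lipschitz constant of every function
$$\chi=(w,\cdot)+2\beta_\Lambda,\qquad|w|\le1,\ \Lambda\in L,\tag{11}$$
on every simplex containing $F(p)$.

Put $\lambda=\sqrt{\kappa_1/\kappa}<1$. Since $\kappa_1<\lambda\kappa$, for sufficiently small $\eta$ we have
$$\kappa_1(x_0)+2\mu(p)\eta(x_0)\le\lambda(x_0)\kappa(p)\qquad\text{if }x_0,p\in X,\ |p-x_0|\le\eta(x_0).\tag{12}$$

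Fix $x_0\in X$ and $g\in\Gamma_Y(G(x_0))$. Write $k=\kappa_1(x_0)$ and $\lambda=\lambda(x_0)$. Choose $R>0$ so that $X\cap\bar B(x_0,R)$ is compact and meets only simplices of $T_X$ containing $x_0$. After multiplying $g$ by a small positive number, we may assume that $|g|<kR$ and that $G(x_0)$ and $b:=G(x_0)+g$ lie in one simplex $\Lambda\in L$.

For $s>0$, let $x_s$ minimize
$$\sqrt{|G(x)-b|^2+s^2}+2\beta_\Lambda(G(x))+k\sqrt{|x-x_0|^2+s^2}$$
over $X\cap\bar B(x_0,R)$. Comparison with $x_0$ gives
$$k|x_s-x_0|\le|g|+(1+k)s,\tag{13}$$
so $x_s\in B(x_0,R)$ for small $s$. Set
$$w=\frac{G(x_s)-b}{\sqrt{|G(x_s)-b|^2+s^2}},\qquad\xi=\frac{k(x_s-x_0)}{\sqrt{|x_s-x_0|^2+s^2}},$$
and define $\chi$ by (11). The PL function $\chi\circ G+(\xi,\cdot)$ has nonnegative directional derivatives at $x_s$, so it has a local minimum there.

Let $x_s\in\sigma^\circ$ with $\sigma\in T_X$. Then $x_0\in\sigma$. Take the point $p$ given by Theorem 2(iii). From (7), (12) and $|\xi|\le k$ we get $(\chi\circ F)'(p;q)\ge-\lambda\kappa(p)|q|$ for all feasible $q$. Since $F$ is $\kappa$-regular,
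$$\chi'(F(p);g')\ge-\lambda|g'|\qquad\forall g'\in\Gamma_Y(F(p)).\tag{14}$$

By Theorem 2(i), the simplex $L(F(p))$ contains $G(x_0)$ and $G(x_s)$. In particular it shares a vertex $u$ with $\Lambda$. Suppose that it also had a vertex $u'\notin\Lambda$. Then $g'=u-u'$ would be feasible at $F(p)$, with $0<|g'|\le1$ and
$$\chi'(F(p);g')\le|g'|-2\le-|g'|,$$
contrary to (14). Hence $L(F(p))\subset\Lambda$.

It follows that both $b-F(p)$ and $F(p)-G(x_s)$ belong to $\Gamma_\Lambda(F(p))$, and so does their sum $g'=b-G(x_s)$. For this direction $\chi'(F(p);g')=-|w||g'|$. By (14), $|w|\le\lambda$, that is,
$$|G(x_s)-b|\le\frac{\lambda s}{\sqrt{1-\lambda^2}}.$$

Let $x$ be a limit point of $x_s$ as $s\to+0$. Then $G(x)=b$, and $k|x-x_0|\le|g|$ by (13). Since $x$ and $x_0$ lie in one simplex of $T_X$, the vector $q=x-x_0$ solves $G'(x_0;q)=g$ with the required bound.

Openness follows because $G(x_0+q)=G(x_0)+G'(x_0;q)$ for all small feasible $q$. Q.E.D.

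Property (10) passes to locally uniform limits. So a semismooth mapping of an open set satisfies (10) if and only if, for every $\kappa_1<\kappa$, it is a uniform limit of $\kappa_1$-regular PL mappings.

**Corollary 1.** Let $S\subset E_m\times E_k$ be open and let $f:S\to E_n$ be semismooth and Lipschitz. Suppose that every mapping $f(x,\cdot)$ is $\kappa$-regular, with $\kappa$ constant. For any $\kappa_1\in(0,\kappa)$ and $\varepsilon>0$ there is a PL mapping $\tilde f$ with $|\tilde f-f|\le\varepsilon$ such that every $\tilde f(x,\cdot)$ is $\kappa_1$-regular. At every solution $[x,y]$ of $\tilde f=0$ and for every $g\in E_m$, there is a $q$ with
$$\tilde f(x+\alpha g,\ y+\alpha q)=0\qquad\text{for all small }\alpha\ge0 .$$

*Proof.* Let $\ell$ be a Lipschitz constant of $f$, and put $F(x,y)=[tx,f(x,y)]$ with $t>0$. Given $[g_1,g_2]$, put $q_1=g_1/t$. By (10), for small $\alpha>0$ there is a point $y_\alpha$ with
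$$f(x+\alpha q_1,y_\alpha)=f(x,y)+\alpha g_2,\qquad\kappa|y_\alpha-y|\le\alpha(|g_2|+\ell|q_1|).$$
Taking a limit point of $(y_\alpha-y)/\alpha$ shows that $F$ is $\kappa_2$-regular, where $1/\kappa_2=1/\kappa+(1+\ell/\kappa)/t$. For large $t$ we have $\kappa_2>\kappa_1$. The interpolants of $F$ have the form $[tx,\tilde f(x,y)]$. Apply Theorem 3 and use the right-hand sides $[0,g_2]$ and $[tg,0]$. Q.E.D.

By (10), every solution of either system that is farther than $\varepsilon/\kappa_1$ from the boundary of $S$ lies within $\varepsilon/\kappa_1$ of a solution of the other system with the same $x$.

## 5. AN INVERSE FUNCTION THEOREM

Suppose now that $F:X\to Y$ is a semismooth homeomorphism of polyhedra and that $F^{-1}$ is locally Lipschitz. Then there are positive continuous functions $\kappa,\ell$ with
$$\kappa(x)|q|\le|F'(x;q)|\le\ell(x)|q|\qquad\forall x\in X,\ \forall q\in\Gamma_X(x).\tag{15}$$
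Two questions arise:

1. Is the interpolated system uniquely solvable for every right-hand side in $Y$?
2. Does it retain the bounds (15)?

**Theorem 4.** Let $F$ be as above, and let $\kappa_1,\ell_1$ be continuous with $0<\kappa_1<\kappa$ and $\ell_1>\ell$. Then for sufficiently small $\eta$ every $\eta$-interpolant $G$ is a PL homeomorphism of $X$ onto $Y$, and
$$\kappa_1(x)|q|\le|G'(x;q)|\le\ell_1(x)|q|\qquad\forall x\in X,\ \forall q\in\Gamma_X(x).\tag{16}$$
In particular, $T_X$ and $G(T_X)$ are isomorphic subdivisions of $K$ and $L$.

*Proof.* Since $F'(x;\cdot)$ maps onto $\Gamma_Y(F(x))$, the mapping $F$ is $\kappa$-regular. By Theorem 3 we may assume that $G$ is $\kappa_1$-regular and open. The upper bound in (16) follows from (6) for small $\eta$. The lower bound will follow from regularity once $G$ is known to be injective.

For each maximal simplex $\Lambda\in L$, choose $b_\Lambda\in\Lambda^\circ$ and $s_\Lambda>0$ with $Y\cap B(b_\Lambda,3s_\Lambda)\subset\Lambda^\circ$. Let $\Lambda^*$ be the union of the simplices meeting $\Lambda$. These compact sets form a locally finite family in $Y$, and each simplex is at positive distance from the union of the simplices disjoint from it. Hence for sufficiently small $\eta$ the mapping $H=G\circ F^{-1}$ satisfies, for all maximal $\Lambda$,
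$$H^{-1}(\Lambda)\subset\Lambda^*,\qquad|H(b)-b|<s_\Lambda\quad\forall b\in\Lambda^*.\tag{17}$$
In particular, $G^{-1}(\Lambda)$ is compact.

Fix a maximal $\Lambda$, of dimension $d$. We shall show that the points with exactly one preimage under $G$ are dense in $\Lambda$. For $d=0$ this is immediate from (17), so let $d\ge1$.

First, the open subset $W=G^{-1}(\Lambda^\circ)$ of $X$ is a topological $d$-manifold. Indeed, let $x\in W$ and take $p$ from Lemma 2. By Theorem 2(i), $L(F(p))$ contains $G(x)$. By maximality it equals $\Lambda$. Since $F$ is a homeomorphism, $X$ is a $d$-manifold near $p$. As $K(p)=K(x)$, translation by $x-p$ carries a neighbourhood of $p$ in $X$ onto a neighbourhood of $x$.

Consequently the simplices of $T_X$ meeting $W$ have dimension at most $d$, and each $(d-1)$-simplex meeting $W$ is a face of exactly two $d$-simplices. Since $G$ is open, it is nonsingular on these $d$-simplices and maps the two to opposite sides of the image of their common face. Thus $G$ is a local homeomorphism on $W\setminus Z$, where $Z$ is the union of the simplices of $T_X$ of dimension at most $d-2$.

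Because $G^{-1}(\Lambda)$ is compact, the set $\Lambda^\circ\setminus G(Z)$ is open and dense in $\Lambda^\circ$ and is connected. Over this set $G$ is a proper local homeomorphism. All its points therefore have the same finite number $j$ of preimages.

To find $j$, consider the $d$-dimensional ball $D=Y\cap\bar B(b_\Lambda,2s_\Lambda)$. By (17), $H(D)\subset\Lambda^\circ$. Take $b\in\Lambda^\circ\setminus G(Z)$ with $|b-b_\Lambda|<s_\Lambda$. All preimages of $b$ under $H$ lie in $D^\circ$, and the linear homotopy to the identity gives $\deg(H,D,b)=1$.

On $D^\circ\setminus F(Z)$ the mapping $H$ is a local homeomorphism, so its local index is $\pm1$ and is locally constant. This set is connected, since a closed set of dimension at most $d-2$ does not separate a $d$-dimensional ball [17, Chapter IV]. All $j$ indices are thus equal, and their sum is 1. Hence $j=1$.

So the points with exactly one preimage are dense in $Y$. If two distinct points had the same image, the images of disjoint neighbourhoods of them would overlap in a nonempty open set, which is impossible. Hence $G$ is injective. Finally, $G(G^{-1}(\Lambda))$ is compact and dense in $\Lambda$, so $G$ is onto. Being open, it is a homeomorphism. Q.E.D.

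**Corollary 2.** Let $f:S\to E_n$ be semismooth and Lipschitz on an open set $S\subset E_m\times E_n$, and let $f(x_0,y_0)=0$. Suppose that $|f(x,y)-f(x,y')|\ge\kappa|y-y'|$ on $S$ for a constant $\kappa>0$, and let $y(x)$ be the implicit function. For every $\varepsilon>0$ there is a PL interpolant $\tilde f$ of $f$ such that $\tilde f=0$ defines a unique implicit function $\tilde y$ with the same open domain. This function is PL, $\tilde y(x_0)=y_0$, and
$$|\tilde y(x)-y(x)|\le\varepsilon\quad\forall x,\qquad|\tilde y'(x_0;g)-y'(x_0;g)|\le\varepsilon|g|\quad\forall g .$$

*Proof.* The mapping $F=[x,f]$ is bi-Lipschitz, and $F(S)$ is open by invariance of domain. Theorem 4 gives a PL homeomorphism $G=[x,\tilde f]$ of $S$ onto $F(S)$. We have
$$\kappa|\tilde y(x)-y(x)|\le|f(x,\tilde y(x))|\le\sup\eta .$$
Impose (9) at $z_0=[x_0,y_0]$ with a small number $\varepsilon'$. For $\tilde q=\tilde y'(x_0;g)$ we obtain in the same way
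$$\kappa|\tilde q-y'(x_0;g)|\le|f'(z_0;[g,\tilde q])|\le\varepsilon'|[g,\tilde q]| .$$
Both estimates follow. Q.E.D.

The next result applies to the first-order system of any quasidifferentiable mapping, whether or not that mapping is semismooth.

**Corollary 3.** Let $P:E_k\to E_n$ have components $\max_{v\in A_i}(v,q)+\min_{w\in B_i}(w,q)$, where the $A_i$ and $B_i$ are convex compact sets. Suppose that $P$ is $\kappa$-regular, with $\kappa$ constant. For every $\varepsilon\in(0,\kappa)$ there is a $(\kappa-\varepsilon)$-regular mapping $\tilde P$ of the same form, defined by polytopes, with $|\tilde P(q)-P(q)|\le\varepsilon|q|$ for all $q$. If $P$ is bijective, then $\tilde P$ can be chosen bijective.

*Proof.* Apply Theorem 3 to $P$, with (9) at the origin. If $P$ is bijective, its inverse is Lipschitz by (10), and we also apply Theorem 4. The mapping $\tilde P=G'(0;\cdot)$ equals $G$ near the origin, so by homogeneity it inherits the required properties. Its components are positively homogeneous and PL, hence differences of support functions of polytopes [18]. Q.E.D.

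**Corollary 4.** Let $M$ be a second countable Hausdorff manifold without boundary, with an atlas whose transition mappings are semismooth. Then $M$ has a PL atlas that is compatible with it, in the sense that all transitions between the two atlases are semismooth. The resulting PL manifold is unique up to PL homeomorphism.

*Proof.* PL manifolds can be realized as polyhedra, so uniqueness follows from Theorem 4.

For existence we first localize that theorem. Let $F:O\to Y$ satisfy its assumptions, with $O\subset E_n$ open and $Y$ a PL manifold, and let $U\subset O$ be open. Apply the theorem to $F:U\to F(U)$ with $\kappa_1=\kappa/2$, $\ell_1=2\ell$ and $\eta(x)\le\operatorname{dist}(x,E_n\setminus U)^2$. Extend $G$ by $F$ on $O\setminus U$.

The extension is a continuous bijection, hence a homeomorphism by invariance of domain. At points outside $U$ it has the same first-order expansion as $F$. Together with (16), this shows that $G$ and $G^{-1}$ have locally bounded pointwise Lipschitz constants. They are therefore locally Lipschitz.

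Condition (1) for $G$ needs checking only when $x\notin U$ and $p\in U$. In that case $G'(p;x-p)=A_\sigma(x-p)$ for some $n$-simplex $\sigma\ni p$. For $p'\in O_\sigma\cap U$, Theorem 2 gives $|p'-p|\le|x-p|^2$ and
$$G(p)+A_\sigma(x-p)=F(p')+F'(p';x-p')+O(|x-p|^2).$$
So (1) for $G$ follows from (1) for $F$.

Now take compact sets $Q_1,Q_2,\dots$, each inside a chart, whose interiors cover $M$. Suppose that an open set $W\supset Q_1\cup\dots\cup Q_{j-1}$ has a compatible PL atlas. Choose an open set $W'$ containing the same union, with $\overline{W'}\subset W$, and a chart $\phi:V\to E_n$ with $V\supset Q_j$. Modify $F=\phi^{-1}$ as above, with $O=\phi(V\cap W)$ and $U=\phi(V\cap W')$. The modified chart is compatible with the given atlas and is PL-related to the atlas of $W'$. Thus the PL structure of $W'$ extends to $W'\cup V$, and induction completes the proof. Q.E.D.

**Remark 3.** Semismoothness in Theorem 4 cannot be replaced by the Lipschitz condition. There are closed smooth 5-manifolds $M,M'$ that are homeomorphic but not PL homeomorphic [19]. By Sullivan's theorem [20] they are bi-Lipschitz homeomorphic.

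Pointwise hypotheses of the kind used in [1] do not by themselves give a PL homeomorphism either. By [19], a homeomorphism of an open 5-ball onto a smooth manifold can be approximated by diffeomorphisms onto that manifold, within any positive continuous tolerance. Cover $M$ by open coordinate balls $O_1,\dots,O_k$. Starting from any homeomorphism $M\to M'$, replace it successively on each $O_j$ by a diffeomorphism, with tolerance $\operatorname{dist}(x,M\setminus O_j)^2$. At any point, the changes made after the last $O_j$ containing it are of second order. The result is a homeomorphism $M\to M'$ that is everywhere differentiable with nonsingular derivative. We do not claim that it is Lipschitz.

**Example.** To see why the triangulation must be adapted to the mapping, consider
$$\phi_1(y)=y^{(1)}+|y^{(1)}-y^{(2)}|,\qquad\phi_2(y)=y^{(2)}+|y^{(1)}-y^{(2)}| .$$
Since $\phi_1-\phi_2=y^{(1)}-y^{(2)}$, the mapping $\phi$ is a bi-Lipschitz homeomorphism of $E_2$. Both of its Jacobian matrices have determinant 1.

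Interpolate $\phi$ on the square grid of step $h$, cutting each square along its descending diagonal. On the two halves of $[0,h]^2$ the matrices are
$$\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\begin{pmatrix}0&-1\\-1&0\end{pmatrix},$$
with determinants $3$ and $-1$. So the interpolant is neither injective nor open, for any $h$.

Approximating the quasidifferentials equation by equation can fail as well. Replace the modulus in $\phi_2$ by $|y^{(1)}-(1+\varepsilon)y^{(2)}|$, with small $\varepsilon>0$. The determinant becomes $-1$ in the sector $(1+\varepsilon)y^{(2)}<y^{(1)}<y^{(2)}$, while it equals $1-2\varepsilon$ near $(1,0)$. Invertibility is again lost.

In Theorem 1, by contrast, take $\delta(v)$ no larger than the distance from $v$ to the line $y^{(1)}=y^{(2)}$, for $v$ off this line. Since $O_\sigma\ne\emptyset$, no triangle has vertices strictly on both sides of the line, and the interpolant is $\phi$ itself.

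Finally, replace $y^{(2)}$ throughout by $\omega(y^{(2)})$, where $\omega'$ is continuous, takes values in $[1,2]$, and has unbounded variation on every interval. The new system is quasidifferentiable and semismooth but nowhere DC. Theorem 4 still provides uniquely solvable PL interpolants, with constants as close as desired to those of the system.
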